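\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Near-Optimal Co-Design of Control and Transmission Power under
I.I.D.\ DoS Attack in Time Polynomial in the Plant Order and Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A networked control system under denial-of-service (DoS) attack must decide how much power to spend on each packet and what to infer when a packet is missing. This paper studies the discounted infinite-horizon co-design of these decisions for a linear Gaussian plant. The attack energy is bounded, i.i.d.\ with a known law, and measured at both ends of the link. Wang, Gao and Hirche described the best scheduler for a linear estimator by a Bellman equation on the error space, and bounded its cost from above. Here neither the scheduler nor the controller is restricted. For positive definite noise covariance, we give the exact condition for finite cost. Whenever it holds, a deterministic algorithm returns a co-design within a factor $1+\varepsilon$ of the global optimum, together with upper and lower bounds that agree to the same factor. The number of real-arithmetic operations is a fixed polynomial in the plant dimensions, the horizon $1/(1-\gamma)$ and the logarithm of the normalized power price, times a constant. The constant is very large, but it depends only on $\varepsilon$, the range of the signal-to-interference-plus-noise ratio at full power, and a lower bound on the discount factor $\gamma$. An example shows that the earlier upper bound can exceed the optimum by an arbitrary factor.
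\end{abstract}

\section{Introduction}

Wireless links carry the feedback signals of many cyber-physical systems. A sensor can make such a link more reliable by raising its transmission power, at the expense of its battery. A denial-of-service (DoS) attacker works in the opposite direction by lowering the signal-to-interference-plus-noise ratio (SINR) \cite{li}. The control law and the power scheduler should therefore be designed together. This is difficult because a scheduler that looks at the state makes even a missing packet informative.

Power scheduling for control was studied in \cite{gatsis}, where a restricted information structure decouples the two designs. The closest work to ours is that of Wang, Gao and Hirche \cite{wang}, which includes the attacker. Their Theorem~2 fixes a certainty equivalence controller and takes the conditional mean of the error after a loss to be zero, as it is for symmetric schedulers. It assumes $\bar q\rho(A)^2<1$, where $\bar q$ is the mean dropout probability at full power. It then expresses the optimal scheduler through a Bellman equation on an $(n+1)$-dimensional space, and bounds the cost by that of a constant dropout probability. It gives no lower bound and no estimate of the work needed to solve the equation.

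Symmetric scheduling is known to be jointly optimal in remote estimation for scalar sources \cite{lipsa,ren,chak,dutta} and for scaled orthogonal dynamics with isotropic noise \cite{nayyar}. Global optimality of symmetric designs for general vector plants is asserted, for related channels, in \cite{sol1,sol2}. We do not use that assertion. It would in any case leave a dynamic program on $\mathbb R^n$ to be solved.

On the computational side, a quadratic trigger is within a factor of six of the best trigger for a class of lossless estimation problems \cite{cogill}. Quantized policies are asymptotically optimal for broad classes of teams \cite{saldi}, but a grid on the state space has size exponential in $n$. Monte Carlo planners avoid grids \cite{grill,beck,meunier}, but their bounds are not polynomial in the horizon. The scheme of \cite{chen} for optimal stopping is polynomial in the horizon, with an additive error and an exponent that depends on the accuracy. These Monte Carlo methods all concern a single decision maker. We know of no earlier $(1+\varepsilon)$-approximation for the present problem that is polynomial in both the order and the horizon, even among symmetric designs.

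In this work, we keep the model of \cite{wang} and strengthen its infinite-horizon theorem as follows.
\begin{enumerate}
\item We construct a controller and a scheduler within a factor $1+\varepsilon$ of the optimum over \emph{all} admissible pairs. For fixed $\varepsilon$, a fixed SINR range and $\gamma$ bounded away from zero, the construction takes polynomially many real-arithmetic operations in the plant dimensions, $1/(1-\gamma)$ and the logarithm of the normalized power price. The degree does not depend on $\varepsilon$.
\item The one-sided cost bound is replaced by upper and lower bounds whose ratio is at most $1+\varepsilon$.
\item These results need only $\gamma\bar q\rho(A)^2<1$ and a nondegeneracy condition on the noise. For positive definite noise covariance, no admissible pair has finite cost when this inequality fails.
\end{enumerate}
The reason is structural. Between two deliveries, a near-optimal scheduler needs to consult the state only a bounded number of times, and each time only through a bounded number of bits. Neither bound depends on the plant or the power price, and neither grows as $\gamma\to1$. Both are enormous, so this is a complexity result rather than a practical recipe.

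Several ingredients are borrowed. Renewal decompositions are used in \cite{chak}, and estimators with offsets after silence in \cite{molin}. Grouping decisions into a bounded number of blocks is an idea from stochastic combinatorial optimization \cite{bhalgat,fu}. The work here lies in making these reductions uniform over unstable plants of any order, with a power cap and an attack that the controller observes.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:control} reduces it to a single cycle between deliveries. Section~\ref{sec:sched} proves the main result. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\textbf{Notations}. We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius and $x_{0:k}=(x_0,\dots,x_k)$. Also $s^+=\max\{s,0\}$ and $s\wedge t=\min\{s,t\}$. The standard normal density and tail function are $\varphi$ and $Q_f$. Empty products equal one.

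\section{Preliminaries}\label{sec:pre}

\subsection{System model}
The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,
\end{equation}
where $x_0\sim\mathcal N(\bar x_0,X_0)$ and the $w_k\sim\mathcal N(0,W)$ are independent. Let $Q\succeq0$ and $R\succ0$, with $(A,B)$ controllable and $(A,Q^{1/2})$ detectable. Fix $\gamma_0>0$, let $\gamma\in[\gamma_0,1)$, and put $H=1/(1-\gamma)$. Let $P\succeq0$ solve the Riccati equation
\[
P=Q+\gamma A^\top PA-\Sigma,\quad \Sigma=L^\top\Lambda L,\quad
\Lambda=R+\gamma B^\top PB,\quad L=\gamma\Lambda^{-1}B^\top PA .
\]
It is standard that $\sqrt\gamma\,(A-BL)$ is Schur stable.

\subsection{Network model}
At time $k$ the sensor sends $x_k$ with power $p_k\in[0,p_{\max}]$ against an attack of energy $a_k$. Given the past, the packet is lost ($\delta_k=0$) with probability $q(p_k,a_k)$, where
\[
q(p,a)=2Q_f\big(\sqrt{\alpha p/(a+\sigma^2)}\big).
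\]
Otherwise $\delta_k=1$, and the packet arrives at time $k+1$.

\begin{assumption}\label{as:attack}
The $a_k\in[0,a_{\max}]$ are i.i.d.\ with a known law $\mathcal D_a$, and are independent of $x_0$ and the process noise.
\end{assumption}

Assumption~\ref{as:attack} holds throughout. A pair $(f,\pi)$ is \emph{admissible} if $p_k$ is a Borel function of $(x_{0:k},\delta_{0:k-1},a_{0:k})$, and $u_k$ is a Borel function of the delivered packets and $(\delta_{0:k-1},a_{0:k})$. Randomization would not lower the optimum, since one can fix the random seed.

\begin{problem}\label{prob}
Minimize, over all admissible pairs,
\[
\hat\Psi(f,\pi)=\E\sum_{k\ge0}\gamma^k\big(x_k^\top Qx_k+u_k^\top Ru_k+\lambda p_k\big),\qquad\lambda>0 .
\]
\end{problem}

We set $p_{\max}=1$, which amounts to replacing $\alpha,\lambda$ by $\alpha p_{\max},\lambda p_{\max}$. Define
\[
r=1-q,\quad r_0=r(1,a_{\max}),\quad \bar q=\E\,q(1,a_0),\quad
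\beta(a)=\frac{4\varphi(0)^2\alpha}{a+\sigma^2},\quad\bar\beta=\E\,\beta(a_0).
\]
Since $1-2Q_f(v)=2\int_0^v\varphi$, the success probability $r$ is an increasing, concave and $1$-Lipschitz function of $\sqrt{\beta(a)p}$. It satisfies
\begin{equation}\label{eq:r}
r(p,a)\ge r_0\sqrt p,\qquad
\sqrt{\beta(a)p}-(\beta(a)p)^{3/2}\le r(p,a)\le\sqrt{\beta(a)p}.
\end{equation}
The letter $C$ denotes positive constants, which may change from line to line and depend only on $\gamma_0$, $\beta(0)$ and $\beta(a_{\max})$. Dependence on these three numbers is left implicit elsewhere too. For example, $q\ge1/C$ and $1/C\le\gamma^H\le1/e$.

\section{Optimal control}\label{sec:control}

\subsection{Decomposition into cycles}
Completing squares gives $\hat\Psi=\Psi_0+J$, where $\Psi_0=\E[x_0^\top Px_0]+\gamma H\tr(PW)$ and
\begin{equation}\label{eq:J}
J(f,\pi)=\E\sum_{k\ge0}\gamma^k\big(|\Lambda^{1/2}(u_k+Lx_k)|^2+\lambda p_k\big).
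\end{equation}
This identity holds in $[0,\infty]$. Indeed, $\sum_k\gamma^k\E|x_k|^2$ is finite by detectability if $\hat\Psi<\infty$, and by stability of $\sqrt\gamma(A-BL)$ if $J<\infty$. In both cases the boundary term vanishes. Let $J^*=\inf J$. As $\Psi_0\ge0$, a relative guarantee for $J$ implies the same guarantee for $\hat\Psi$.

Let $\bar x_k$ be the linear predictor: $\bar x_{k+1}=Ax_k+Bu_k$ if $\delta_k=1$, and $\bar x_{k+1}=A\bar x_k+Bu_k$ otherwise. A \emph{cycle} starts at time $0$ and at each arrival. Within a cycle we index all variables by the \emph{age} $t\ge0$. The prediction error $x-\bar x$ then follows
\[
\xi_0\sim\mathcal N(0,X),\qquad\xi_{t+1}=A\xi_t+w_t,
\]
with $X=X_0$ in the first cycle and $X=W$ afterwards. Put $y_t=\Lambda^{1/2}L\xi_t$ and $D_t=\E|y_t|^2$.

\begin{definition}
A \emph{design} $d$ consists of Borel powers $p_t(\xi_{0:t},a_{0:t})\in[0,1]$ and offsets $c_t(a_{0:t})\in\mathbb R^m$. Its survival process, cost and discounted length are
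\[
S_t=\prod_{s<t}q(p_s,a_s),\quad
\cJ_X(d)=\E\sum_t\gamma^tS_t\big(|y_t-c_t|^2+\lambda p_t\big),\quad
\cT_X(d)=\E\sum_t\gamma^tS_t .
\]
The quadratic part of $\cJ_X$ is the \emph{distortion}. The \emph{renewal pair} $(d_0,d)$ uses $d_0$ in the first cycle and $d$ in all later ones, with the control
\begin{equation}\label{eq:u}
u_k=-L\bar x_k-\Lambda^{-1/2}c_t .
\end{equation}
\end{definition}

Renewal pairs are admissible, because the sensor can reproduce $\bar x_k$. Note that $1\le\cT_X\le H$. Define
\[
g=\inf_d\frac{\cJ_W(d)}{\cT_W(d)},\qquad F_X(d)=\cJ_X(d)-g\,\cT_X(d),
\]
the latter when $g<\infty$. In that case $\inf_dF_W(d)=0$. The next lemma shows that renewal pairs approach the global optimum.

\begin{lemma}\label{lem:renew}
With the convention $\infty\cdot0=0$, the renewal pair $(d_0,d)$ has cost
\begin{equation}\label{eq:pair}
J=\cJ_{X_0}(d_0)+\frac{\cJ_W(d)}{\cT_W(d)}\big(H-\cT_{X_0}(d_0)\big),
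\end{equation}
and $J^*=\inf_{d_0}\{\cJ_{X_0}(d_0)+g(H-\cT_{X_0}(d_0))\}$.
\end{lemma}
\pf Take any admissible pair, and let $k_i\le\infty$ be the start of cycle $i$. Condition on $k_i=k$ and on $(x_{0:k-1},a_{0:k-1},\delta_{0:k-1})$. The process $\xi$ and the attacks from time $k$ on are independent of this history. As long as nothing further arrives, $u$ and $\bar x$ are functions of the new attacks alone, and $p$ is a function of the new attacks and $\xi$. Hence the pair acts as a design $d_i$, which depends on the history, with $c_t=-\Lambda^{1/2}(u_{k+t}+L\bar x_{k+t})$. Given $\xi$ and the attacks, the cycle reaches age $t$ with probability $S_t$. Summing over cycles gives
\[
J=\cJ_{X_0}(d_0)+\E\sum_{i\ge1}\gamma^{k_i}\cJ_W(d_i),\qquad
H=\cT_{X_0}(d_0)+\E\sum_{i\ge1}\gamma^{k_i}\cT_W(d_i).
\]
The case $d_i=d$ for $i\ge1$ yields \eqref{eq:pair}, and thus the upper bound on $J^*$. The lower bound follows from $\cJ_W(d_i)\ge g\cT_W(d_i)$. \epf

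Extra power can destroy information carried by a missing packet. The following lemma shows that it nevertheless increases $F_X$ by no more than its price.

\begin{lemma}\label{lem:more}
Let $d=(p,c)$ have $\cJ_X(d)<\infty$. Then $g<\infty$ and $F_X(d)\ge-g$. If $d'=(p',c)$ has $p'_t\ge p_t$ for all $t$ and survival process $S'$, then
\begin{equation}\label{eq:more}
\E\sum_t\gamma^tS'_t\big(|y_t-c_t|^2+\lambda p_t-g\big)\le F_X(d).
\end{equation}
In particular, $F_X(d')\le F_X(d)+\lambda\,\E\sum_t\gamma^tS'_t(p'_t-p_t)$.
\end{lemma}
\pf Fix $t\ge1$ and condition on $\mathcal F_{t-1}=\sigma(\xi_{0:t-1},a_{0:t-1})$, which determines $S_t>0$. The process $(\xi_{t+s}-A^{s+1}\xi_{t-1})_{s\ge0}$ is a copy of $\xi$ with $X=W$. For this copy, the powers $p_{t+s}$ and offsets $c_{t+s}-\Lambda^{1/2}LA^{s+1}\xi_{t-1}$ form a design, whose cost is almost surely finite. Therefore $g<\infty$, and
\[
\Gamma_t:=\E\Big[\sum_{s\ge t}\gamma^sS_s\big(|y_s-c_s|^2+\lambda p_s-g\big)\Bigm|\mathcal F_{t-1}\Big]\ge0 .
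\]
Taking $t=1$ gives $F_X(d)\ge-g$. The ratio $Z_t=S'_t/S_t$ is nonincreasing and $\mathcal F_{t-1}$-measurable, with $Z_0=1$. By Fubini's theorem, the right side of \eqref{eq:more} minus the left side equals $\sum_{t\ge1}\E[(Z_{t-1}-Z_t)\Gamma_t]\ge0$. \epf

\subsection{Finiteness of the cost}
Thresholds of the following kind are familiar in remote estimation, see \cite{liu}. Sufficiency is implicit in the proof of \cite[Proposition~1]{wang}. The converse here covers every admissible pair.

\begin{proposition}\label{prop:finite}
Let $\vartheta=\sum_{s\ge0}(\gamma\bar q)^s\tr\big((A^s)^\top\Sigma A^sW\big)$.
\begin{enumerate}
\item If $J^*<\infty$, then $\vartheta\le g<\infty$ and $J^*=gH+\inf_dF_{X_0}(d)\ge\gamma gH$.
\item If $\gamma\bar q\rho(A)^2<1$, then $J^*<\infty$. For $W\succ0$ the converse holds.
\end{enumerate}
\end{proposition}
\pf Lemmas~\ref{lem:renew} and~\ref{lem:more} give all of claim 1) except $\vartheta\le g$. For that, apply \eqref{eq:more} with $X=W$ and $p'\equiv1$. Then $S'_t$ and $c_t$ are independent of $y_t$. The left side is therefore at least $\sum_t(\gamma\bar q)^t(D_t-g)=(\vartheta-g)/(1-\gamma\bar q)$, while the right side has infimum zero.

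If $\gamma\bar q\rho(A)^2<1$, full power with zero offsets has finite cost. Otherwise, let $z$ be an eigenvector of $A$ whose eigenvalue has modulus $\rho(A)\ge\gamma^{-1/2}$. Then $Lz\ne0$, since $\sqrt\gamma(A-BL)$ is stable. For $W\succ0$, the terms of the series $\vartheta$ are thus bounded away from zero, and claim 1) forces $J^*=\infty$. \epf

\section{Near-optimal power scheduling}\label{sec:sched}

\begin{assumption}\label{as:stable}
$\gamma\bar q\rho(A)^2<1$ and $\vartheta>0$.
\end{assumption}

We impose this from now on. Then $\vartheta=\tr(\Theta W)$, where $\Theta=\Sigma+\gamma\bar qA^\top\Theta A$. If $W\succ0$, then $\vartheta=0$ only when $L=0$, and in that case $u\equiv0$, $p\equiv0$ is optimal. Define
\begin{equation}\label{eq:T}
\kappa=\lambda/\vartheta,\qquad T=\min\{H,\sqrt{1+\kappa}\}\ln(e+\kappa),\qquad
\tau=\max\big\{1,\min\{H,\sqrt{\lambda/g}\}\big\}.
\end{equation}
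The quantities $g$ and $\tau$ appear only in the analysis.

\subsection{Tabular designs}
Let $b=\lceil2/r_0\rceil$. The \emph{ramp} ending at age $t_2$ is the power sequence
\[
p^{\rm r}_t=b^2/\max\{b,\,t_2-t\}^2 ,
\]
which equals one for $t\ge t_2-b$. Suppose a design uses at least these powers from age $t_2-\nu$ on, where $\nu\ge1$. By \eqref{eq:r}, its success probability at age $t_2-i$ is at least $2/i$ for $b\le i\le\nu$. At full power it is at least $r_0$. Since $\prod_{i=k+1}^\nu(1-2/i)\le(k/\nu)^2$, we obtain
\begin{equation}\label{eq:ramp}
S_{t_2-k}\le(k/\nu)^2S_{t_2-\nu}\quad(b\le k\le\nu),\qquad
\sum_{t\ge t_2-\nu}S_tp^{\rm r}_t\le\frac C\nu S_{t_2-\nu}.
\end{equation}
For a ramp used from age $t_1<t_2$ on, put $\bar S_t=\prod_{t_1\le s<t}\E\,q(p^{\rm r}_s,a_s)$.

\begin{definition}
Fix an integer $G_1\ge1$. A \emph{layout} consists of a type, I or II, and integers $0\le t_1<t_2\le G_1T$, $1\le\ell\le t_2$ and $0\le N\le G_1$ with $N\ell\le t_1$. Type I requires $\ell=1$. Put $s_j=t_1-(N-j)\ell$. In type I, the \emph{attack label} $i_j$ records which of $G_1$ equal subintervals of $[0,\sqrt{\beta(0)}]$ contains $\sqrt{\beta(a_{s_j})}$. In type II the labels are constant.

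A \emph{block design} uses zero power before age $s_0$ and the ramp from age $t_1$ on. For $0\le j<N$, it chooses a level $v_j\in\{0,1/G_1,\dots,1\}$ as a function of $(\xi_{0:s_j},i_{0:j})$. At ages $s_j\le t<s_{j+1}$ it uses
\[
p_t=v_j^2\quad\text{(type I)},\qquad
p_t=\min\big\{1,\ \beta(a_t)v_j^2/(\bar\beta\ell)^2\big\}\quad\text{(type II)}.
\]
Write $\bv=v_{0:N-1}$ and $\bi=i_{0:N-1}$. The offsets are the best ones among functions of $\bi$, namely $c_t=\E[S_ty_t\mid\bi]/\E[S_t\mid\bi]$.
\end{definition}

These offsets depend only on past labels. By independence of the attacks, $\E[S_t\mid\xi,\bi]$ is a product of mean dropout probabilities. We denote it by $S_t(\bv,\bi)$, and note that $S_t(\bv,\bi)\le\bar S_t$.

We next specify what the scheduler retains about the state. Whiten $\xi_0$ and the increments $\xi_t-A\xi_{t-1}$, $1\le t\le t_1$, on their ranges, and stack them in a standard Gaussian vector $\omega$. Write $\E[y_t\mid\omega]=Y_t\omega$, and let
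\[
\Omega=\sum_{t\ge0}\gamma^t\bar S_tY_t^\top Y_t .
\]
Split the coordinates of $\omega$ into groups $0,\dots,N$. Group $0$ holds the ages up to $s_0$, and group $j\ge1$ holds the ages in $(s_{j-1},s_j]$.

\begin{definition}
Fix an integer $G_2\ge1$. Take $G_2$ leading orthonormal eigenvectors of $\Omega$, or all of them if there are fewer. Let $\mathcal V_j$ be the span of their projections on group $j$. The \emph{features} of group $j$ are the coordinates of $\omega$ along an orthonormal basis of $\mathcal V_j$. Each feature is quantized with the thresholds $k/G_2$, for integers $|k|\le G_2^2$. A block design is \emph{tabular} if each $v_j$ depends only on $i_{0:j}$ and the quantized features of groups $0,\dots,j$.
\end{definition}

For each layout we fix one choice of eigenvectors and bases. The number of tabular designs with that layout is then bounded by a function of $G_1$ and $G_2$ alone.

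\subsection{Reduction to a window}
We need two estimates for a weighted Gaussian vector.

\begin{lemma}\label{lem:gauss}
Let $y$ be centered Gaussian with $\E|y|^2=D$. For a random variable $U\in[0,1]$, let $V(U)=\min_{c\in\mathbb R^m}\E[U|y-c|^2]$. Then, for $U,U'\in[0,1]$,
\[
V(U)\ge(\E U)^3D/30,\qquad |V(U)-V(U')|\le6D\,(\E|U-U'|)^{1/4}.
\]
\end{lemma}
\pf Let $\mu=\E U$. For the first claim, assume $\mu D>0$. For all $c$ and $s>0$, Gaussian integration gives
\[
\E e^{-s|y-c|^2}\le\det(I+2s\operatorname{cov}y)^{-1/2}\le(2sD)^{-1/2}.
\]
Take $1/s=\mu^2D/(2e^2)$. Markov's inequality gives $\Pr(|y-c|^2\le1/s)\le\mu/2$, so $V(U)\ge\mu/(2s)\ge\mu^3D/30$.

For the second claim, let $\epsilon^2=\E|U-U'|>0$ and recall that $\E|y|^4\le3D^2$. If $\mu\le\epsilon$, then $\E U'\le2\epsilon$, and $V(U')\le\sqrt{6\epsilon}\,D$. Otherwise the minimizer $c=\E[Uy]/\mu$ has $|c|^2\le D/\epsilon$. Using it for $U'$ gives $V(U')-V(U)\le2\sqrt3D\epsilon+2D\epsilon$. Now exchange $U$ and $U'$. \epf

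Let $V_t(U)$ be the minimum of $\E[U|y_t-c|^2]$ over functions $c$ of the attack sequence. By conditioning and Jensen's inequality, Lemma~\ref{lem:gauss} holds for $V_t$ with $D=D_t$. Given $t_1<t_2$ and a $[0,1]$-valued process $U=U_{0:t_1}$, define
\[
\Phi(U)=\sum_{t\ge0}\gamma^t\bar S_t\big(V_t(U_{t\wedge t_1})-g\,\E U_{t\wedge t_1}\big)
+\lambda\,\E U_{t_1}\sum_{t\ge t_1}\gamma^t\bar S_tp^{\rm r}_t .
\]
The minimizer in $V_t(S_t)$ depends only on $a_{0:t-1}$, so it is a valid offset. Hence a design with optimal offsets that follows the ramp from age $t_1$ on satisfies
\begin{equation}\label{eq:Phi}
F_X=\Phi(S)+\lambda\sum_{t<t_1}\gamma^t\E[S_tp_t].
\end{equation}

Until the end of Proposition~\ref{prop:table}, fix $X\in\{X_0,W\}$, a design $d$ and a number $K$ with
\begin{equation}\label{eq:K}
K\ge g\tau,\qquad F_X(d)\le K .
\end{equation}
We drop the subscript $X$ and divide all costs by $K$, so that $K=1$. This changes neither $T$ nor the tabular power rules. Let $h=\max\{1,\min\{H,\lambda\}\}$, and let $t_c$ be the first age with $\lambda\gamma^{t_c}\le h$. Either $\tau=H$, or $\lambda\le g\tau^2\le\tau$. In both cases $h\le\tau$. Together with the definitions, this gives
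\begin{equation}\label{eq:h}
gh\le1,\qquad t_c>0\Rightarrow h=H,\qquad h>1\Rightarrow\lambda\gamma^{t_c}\ge\gamma_0h .
\end{equation}
Let $\eta>0$ be smaller than a suitable constant $1/C$. The next lemma confines all decisions to a window of length proportional to $h$.

\begin{lemma}\label{lem:window}
There is $M\ge1$, depending only on $\eta$, with the following property. There are ages $0\le t_0\le t_1<t_2\le MT$ and a design with optimal offsets and $F\le F(d)+C\eta$, which uses zero power before $t_0$ and the ramp from $t_1$ on. Moreover:
\begin{enumerate}
\item[(a)] $t_1-t_0\le Mh$, $\ \sum_{t<t_1}\E[S_tp_t]\le M/h$, and $\lambda\gamma^t\le Mh$ for $t_0\le t<t_1$;
\item[(b)] $\sum_t\gamma^t\bar S_tD_t\le M$;
\item[(c)] $|\Phi(U)-\Phi(U')|\le M\max_{t\le t_1}(\E|U_t-U'_t|)^{1/4}$ for all $U,U'$.
\end{enumerate}
\end{lemma}
\pf \emph{Step 1: a power floor.} For $t\ge t_c$, replace $p_t$ by $\max\{p_t,(\eta/h)^2\}$. The success probability at these ages is then at least $r_0\eta/h$. By Lemma~\ref{lem:more}, $F$ increases by at most $\lambda\gamma^{t_c}(\eta/h)^2\cdot h/(r_0\eta)\le C\eta$. Let $\mu_t=\E S_t$ for the new design. By \eqref{eq:h},
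\begin{equation}\label{eq:tail}
g\sum_{s\ge t}\gamma^s\mu_s\le C\mu_t/\eta\quad(t\ge0),\qquad\text{and hence}\qquad\cJ=F+g\cT\le C/\eta .
\end{equation}
For any design, \eqref{eq:r} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\mu_t-\mu_{t+1}\le\sqrt{\beta(0)\,\mu_t\,\E[S_tp_t]} .
\end{equation}
Put $\psi_t=\sqrt{\mu_t}$. Then $\cJ\le C/\eta$ implies
\begin{equation}\label{eq:energy}
\lambda\sum_t\gamma^t(\psi_t-\psi_{t+1})^2\le\frac C\eta,\qquad
\lambda\gamma^t(1-\psi_t)^2\le\frac C\eta\,(t\wedge H),
\end{equation}
where the second bound follows from the first by Cauchy--Schwarz.

\emph{Step 2: the end of the window.} Set $\theta=\frac12\eta^2e^{-1/\eta^2}$ and $\phi=\theta\eta^2$. Let $t_2\ge1$ be the first age with $\mu_{t_2}<\phi$, and put $\lambda_2=\lambda\gamma^{t_2}$. We claim that
\begin{equation}\label{eq:t2}
\eta^2h\le t_2\le t_c+1+\frac{h\ln(1/\phi)}{r_0\eta},\qquad\lambda_2\le Ch/\eta .
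\end{equation}
The upper bound on $t_2$ comes from the floor. Since $\psi_{t_2}\le1/2$, \eqref{eq:energy} gives $\lambda_2\le C(t_2\wedge H)/\eta$. This proves the bound on $\lambda_2$ when $t_c>0$, and when $t_c=0$ we have $\lambda_2\le h$. If $t_2<h$, then $\lambda\ge h$ and $\gamma^{t_2}\ge1/C$, so $t_2\ge\eta h/C\ge\eta^2h$. This proves \eqref{eq:t2}.

For every $t$ we have $S_t\ge S_{t_2-1}\prod_{t_2-1\le s<t}q(1,a_s)$, and $\mu_{t_2-1}\ge\phi$. The product is independent of $\xi$ and the earlier attacks. Apply Lemma~\ref{lem:gauss} to $S_{t_2-1}$, conditionally on the attacks, and sum over $t$. This yields
\begin{equation}\label{eq:Dstar}
D_\star:=\sum_t\gamma^t\bar q^{\,(t-t_2+1)^+}D_t\le30\cJ/\phi^3\le C/(\eta\phi^3).
\end{equation}

\emph{Step 3: a cheap place to start the ramp.} We find an integer $\nu$ with
\begin{equation}\label{eq:nu}
\theta h\le\nu\le\max\{1,\eta^2h\},\qquad\lambda_2\mu_{t_2-\nu}/\nu\le C\eta .
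\end{equation}
If $\theta h<1$, take $\nu=1$ and use $\mu_{t_2-1}\le C\phi$. Otherwise use Hardy's inequality \cite[Theorem~326]{hardy}, which states that $\sum_\nu\nu^{-2}(z_1+\dots+z_\nu)^2\le4\sum_\nu z_\nu^2$ for nonnegative $z_\nu$. With \eqref{eq:energy}, it gives
\[
\sum_{\nu=1}^{t_2}\frac1\nu\cdot\frac{\lambda_2(\psi_{t_2-\nu}-\psi_{t_2})^2}{\nu}\le\frac C\eta .
\]
The sum of $1/\nu$ over the integers in $[\theta h,\eta^2h]$ is at least $\ln(\eta^2/(2\theta))=\eta^{-2}$. So the second factor is at most $C\eta$ for some $\nu$ in this range. Also $\lambda_2\psi_{t_2}^2/\nu\le C\phi/(\theta\eta)=C\eta$, and \eqref{eq:nu} follows.

\emph{Step 4: attaching the ramp.} For $t\ge t_2-\nu$, replace $p_t$ by $\max\{p_t,p^{\rm r}_t\}$. The distortion does not increase. Since $\nu\le H$, \eqref{eq:ramp} and \eqref{eq:nu} show that the power cost increases by at most $C\eta$.

Let $\nu'=\lceil\phi^2\nu\rceil$ and $t_1=t_2-\nu'$. If $\nu'\le b$, the design already follows the ramp from $t_1$ on. If $\nu'>b$, then $S_{t_1}\le4\phi^4$ by \eqref{eq:ramp}, and we switch at $t_1$ to the ramp itself with zero offsets. The cost incurred from $t_1$ on is then at most $4\phi^4(D_\star+C\lambda_2/\nu')\le C\eta$.

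These two changes leave $S_t$ intact for $t\le t_2-\nu$. By \eqref{eq:tail}, they lower $g\cT$ by at most $g(\nu-1)+C\phi/\eta\le C\eta$. Now optimize the offsets. We have $F\le F(d)+C\eta$ and still $\cJ\le C/\eta$, so \eqref{eq:energy} holds for the current design. Furthermore,
\[
\sum_t\gamma^t\bar S_tD_t\le D_\star,\qquad
g\sum_t\gamma^t\bar S_t\le g\big(h+(t_2-t_c)^++1/r_0\big),\qquad
\lambda\sum_{t\ge t_1}\gamma^t\bar S_tp^{\rm r}_t\le\frac{C\lambda_2}{\phi^2\theta h}.
\]
By \eqref{eq:h}, \eqref{eq:t2} and \eqref{eq:Dstar}, all three are bounded in terms of $\eta$. With Lemma~\ref{lem:gauss}, this proves (b) and (c) for some constant $M_0(\eta)$.

\emph{Step 5: the start of the window.} Let $t_0=t_1\wedge(t_c-\lceil M_1h\rceil)^+$, with $M_1$ to be chosen. If $t_0>0$, then $h=H$ and $\lambda\gamma^{t_0}\ge\gamma_0he^{M_1}$. So \eqref{eq:energy} gives $(1-\psi_{t_0})^2\le Ce^{-M_1}/\eta$. Choose $M_1(\eta)$ such that $1-\mu_{t_0}\le(\eta/M_0)^4$.

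Replace $S$ by $S'$, where $S'_t=1$ for $t\le t_0$ and $S'_t=S_t+1-S_{t_0}$ for $t_0\le t\le t_1$. Within the window, this multiplies the success probability by $S_t/S'_t\le1$. By concavity of $r$ in $\sqrt p$, it is realized by a power $p'_t\le(S_t/S'_t)^2p_t$, so $S'_tp'_t\le S_tp_t$. With optimal offsets, \eqref{eq:Phi} and (c) show that $F$ increases by at most $\eta$.

It remains to check (a) and the bound on $t_2$. For $t_0\le t<t_1$, the ratio $|t-t_c|/h$ is bounded in terms of $\eta$. As $h\le H$, so are $\gamma^{t-t_c}$ and its inverse. This gives the first and third parts of (a). The second part follows from the first if $h=1$. If $h>1$, it follows from $\lambda\gamma^{t_c}\ge\gamma_0h$ and the bound $C/\eta$ on the power cost. Finally, $g\ge\vartheta$ gives $h\le\min\{H,\sqrt{1+\kappa}\}$ and $t_c\le1+h\ln(e+\kappa)$. So \eqref{eq:t2} yields $t_2\le MT$ for $M$ large enough. \epf

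\subsection{Reduction to a finite table}
The window may still contain many ages, and the offsets may depend on every attack in it. To remove both difficulties, we run the design on a simulated attack sequence and imitate its survival process.

\begin{lemma}\label{lem:block}
There is $G_1$, depending only on $\eta$, such that some block design with the ages $t_1,t_2$ of Lemma~\ref{lem:window} has $F\le F(d)+C\eta$.
\end{lemma}
\pf Let $\eta_1=(\eta/M)^4$, $\zeta=\eta_1^2/M$ and $\ell_0=\lceil(2M/(\zeta\eta_1))^2+\sqrt{\beta(0)}/\beta(a_{\max})\rceil$.

We let both sides share a random seed, from which they form a sequence $\tilde a$. This sequence is i.i.d.\ with law $\mathcal D_a$ and independent of $\xi$. In this proof, $p_t$ and $S_t$ denote the powers and survival process of the design of Lemma~\ref{lem:window}, evaluated on $(\xi,\tilde a)$. We build a block power rule, and denote by $S'_t$ the conditional mean of its survival process given $\xi$, the seed and the labels. In both cases below, $S'_t$ is a function of $(\xi,\tilde a)$. With the best offsets based on $\tilde a$, the seed average of $F$ equals $\Phi(S')$ plus the power cost before $t_1$.

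By \eqref{eq:Phi} and (c), it therefore suffices to achieve
\begin{equation}\label{eq:goal}
\max_{t\le t_1}\E|S'_t-S_t|\le C\eta_1
\end{equation}
with an extra power cost of at most $\eta$. We can then fix a seed that does at least as well as the average, and optimize the offsets.

\emph{Case 1: $\zeta h<\ell_0$.} By (a), both $N=t_1-t_0$ and the prices $\lambda\gamma^t$ in the window are bounded in terms of $\eta$. Use type I. For each age in the window and each label of positive probability, the seed contains an independent sample from $\mathcal D_a$ conditioned on that label. Let $\tilde a_t$ be the sample for the label of $a_t$. Outside the window, let $\tilde a_t$ be an independent sample from $\mathcal D_a$.

Take $\sqrt{p_t}$, rounded to the grid, as the level. The dropout probability then differs from $q(p_t,\tilde a_t)$ by at most $C/G_1$. Hence $|S'_t-S_t|\le CN/G_1$, and the power cost changes by at most $CMhN^2/G_1$. Both errors are small enough for large $G_1$.

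\emph{Case 2: $\zeta h\ge\ell_0$.} Use type II with $\ell=\lfloor\zeta h\rfloor$ and $N=\lfloor(t_1-t_0)/\ell\rfloor\le2M/\zeta$. The seed is $\tilde a$ itself, independent of the true attack. Extend it to negative ages, where we set $S_t=1$ and $p_t=0$.

For the moment allow any level $v\in[0,1]$. The cap is inactive because $\ell\ge\ell_0$. The mean power per step is $v^2/(\bar\beta\ell^2)$. By \eqref{eq:r}, the mean success probability lies in $[v/\ell-Cv^3/\ell^3,\,v/\ell]$. A whole block thus multiplies $S'$ by a factor in $[1-v,\,1-v+Cv^2]$.

Block $j$ will imitate the old design on the preceding interval $I_j=[s_j-\ell,s_j)$. Put
\[
Z_j=S_{s_j-\ell},\quad Z'_j=S'_{s_j},\quad \Delta_j=Z_j-Z_{j+1},\quad
E_j=\sum_{t\in I_j}S_tp_t,\quad\hat\beta_j=\frac1{\ell\bar\beta}\sum_{t\in I_j}\beta(\tilde a_t).
\]
Then $Z_0=Z'_0=1$. By \eqref{eq:r} and Cauchy--Schwarz, $\Delta_j^2\le\ell\bar\beta\hat\beta_jZ_jE_j$. Choose
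\[
v_j=\frac{\Delta_j}{Z'_j\max\{1,\hat\beta_j\}},
\]
which is known at age $s_j$. If $Z'_j\ge Z_j$, then $v_j\le1$ and $Z'_{j+1}\ge Z'_j-\Delta_j\ge Z_{j+1}$. So these inequalities hold for all $j$, and $Z'_jv_j^2\le\ell\bar\beta E_j$.

The mean energy spent in block $j$ is at most $Z'_jv_j^2/(\bar\beta\ell)\le E_j$. It is spent later than $E_j$ was, so the discounted power cost does not increase. Moreover,
\[
Z'_{j+1}-Z_{j+1}\le Z'_j-Z_j+|\hat\beta_j-1|+C\ell E_j .
\]
We have $\E|\hat\beta_j-1|\le C/\sqrt\ell$, and $\ell\sum_j\E E_j\le\zeta M$ by (a). Hence $\E(Z'_j-Z_j)\le C\eta_1$ for all $j$. For $s_j\le t\le s_{j+1}$,
\[
0\le S'_t-S_t\le(Z'_j-Z_j)+(S_{s_j-\ell}-S_t).
\]
By \eqref{eq:cs} and (a), $\E S_t$ falls by at most $C\sqrt{\ell M/h}\le C\eta_1$ over any $2\ell$ steps before $t_1$. This bound also covers $t\le s_0$, where $S'_t=1$. Thus \eqref{eq:goal} holds.

Finally, round the levels just defined to the grid. The mean success probability is $(1/\ell)$-Lipschitz in the level, so $S'_t$ moves by at most $N/G_1$. By (a), the power cost moves by at most $CMN^2/(\zeta G_1)$. Choose $G_1\ge M$ large enough for both cases, and at least as large as both bounds on $N$. \epf

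The last reduction removes the dependence on the plant order.

\begin{proposition}\label{prop:table}
There are $G_1$ and $G_2$, depending only on $\eta$, such that for all $X$, $d$ and $K$ satisfying \eqref{eq:K}, some tabular design $d'$ has $F_X(d')\le F_X(d)+C\eta K$.
\end{proposition}
\pf Keep $K=1$ and start from the block design of Lemma~\ref{lem:block}. For each pair of words $(\bv,\bi)$, define
\[
f_{\bv,\bi}(\omega)=\Big(\sum_t\gamma^tS_t(\bv,\bi)\,|Y_t\omega-c_t(\bi)|^2\Big)^{1/2}.
\]
This is finite, since for $t\ge t_1$ the offset $c_t(\bi)$ is $Y_t$ times a fixed vector. The remainder $y_t-Y_t\omega$ is centered and independent of $(\omega,\bi)$. So $F$ equals $\E f_{\bv,\bi}(\omega)^2$ plus terms that depend only on the law of $(\bv,\bi)$. Comparison with zero offsets and (b) give $\E f_{\bv,\bi}(\omega)^2\le\tr\Omega\le M$. Since $S_t(\bv,\bi)\le\bar S_t$, every pair of words satisfies
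\begin{equation}\label{eq:lip}
|f_{\bv,\bi}(\omega)-f_{\bv,\bi}(\omega')|\le|\Omega^{1/2}(\omega-\omega')| .
\end{equation}

The space $\mathcal V=\bigoplus_j\mathcal V_j$ has dimension at most $(G_1+1)G_2$ and contains the leading eigenvectors of $\Omega$. By \eqref{eq:lip}, each $f_{\bv,\bi}$ is $\sqrt M$-Lipschitz, and $\sqrt{M/G_2}$-Lipschitz along $\mathcal V^\perp$.

Form $\tilde\omega$ by redrawing each feature from the normal law conditioned on its quantization interval, and redrawing the component in $\mathcal V^\perp$ independently. Then $\tilde\omega$ is standard Gaussian. Its group $j$ is a function of the quantized features of group $j$ and an independent seed.

Each feature moves by at most $C/G_2^2$ in mean square. For the component in $\mathcal V^\perp$ we use the Gaussian Poincar\'e inequality \cite[Theorem~3.20]{blm}: an $l$-Lipschitz function of a standard Gaussian vector has variance at most $l^2$. Changing the two components one after the other gives, for fixed words,
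\[
\E\big(f_{\bv,\bi}(\omega)-f_{\bv,\bi}(\tilde\omega)\big)^2\le CM(G_1+1)/G_2 .
\]

Now let the scheduler compute its levels $\tilde\bv$ from $(\tilde\omega,\bi)$ in place of $(\omega,\bi)$, and keep the offsets. The triple $(\tilde\omega,\tilde\bv,\bi)$ has the law of $(\omega,\bv,\bi)$. Summing the last bound over the at most $(G_1+1)^{G_1}$ level words, we obtain
\[
\big(\E f_{\tilde\bv,\bi}(\omega)^2\big)^{1/2}\le\big(\E f_{\bv,\bi}(\omega)^2\big)^{1/2}
+\big(CM(G_1+1)^{G_1+1}/G_2\big)^{1/2}.
\]
The first term on the right is at most $\sqrt M$, and the other terms of $F$ are unchanged. For $G_2$ large in terms of $\eta$, the seed average of $F$ therefore increases by at most $\eta$. Fixing the seed and optimizing the offsets gives a tabular design. \epf

\subsection{Main result}
We count operations in real arithmetic, with the Riccati solution $P$ given. Elementary functions and $Q_f$ have unit cost. So do the integrals of $1$, $\beta$ and $q(p,\cdot)$ against $\mathcal D_a$ over an interval, which are finite sums if $\mathcal D_a$ has finite support. A symmetric eigendecomposition has its customary cubic cost.

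\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are computable integers $G_1$, $G_2$ and $C_\varepsilon$, depending only on $\varepsilon$, $\gamma_0$, $\beta(0)$ and $\beta(a_{\max})$, with the following property. Consider Problem~\ref{prob} for any plant, any $\lambda>0$ and any $\gamma\in[\gamma_0,1)$, under Assumptions~\ref{as:attack} and~\ref{as:stable}. Minimizing over tabular designs, let
\begin{equation}\label{eq:alg}
\bar g=\min_d\frac{\cJ_W(d)}{\cT_W(d)},\qquad
\bar J=\min_{d_0}\big\{\cJ_{X_0}(d_0)+\bar g\,(H-\cT_{X_0}(d_0))\big\}.
\end{equation}
\begin{enumerate}
\item The renewal pair formed by the two minimizers has cost $\hat\Psi=\Psi_0+\bar J$. The infimum over all admissible pairs satisfies
\[
\Psi_0+\frac{\bar J}{1+\varepsilon}\ \le\ \inf_{f,\pi}\hat\Psi(f,\pi)\ \le\ \Psi_0+\bar J .
\]
\item This pair and $\bar J$ are computed deterministically in at most $C_\varepsilon(n+m+T)^{c}$ operations. Here $c$ is an absolute constant, and $T\le\ln(e+\kappa)/(1-\gamma)$ is given by \eqref{eq:T}.
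\end{enumerate}
\end{theorem}
\pf Lemma~\ref{lem:renew} gives the cost of the pair, and hence $J^*\le\bar J$. We show that $\bar J\le(1+C\eta)J^*$.

Choose a design with $F_W\le\eta g\tau$, and apply Proposition~\ref{prop:table} with $K=g\tau$. We obtain a tabular design with
\begin{equation}\label{eq:add}
\cJ_W-g\cT_W\le C\eta g\tau .
\end{equation}
We claim that this design has $\cT_W\ge\tau/C$. It is enough to consider $\cT_W<\tau/2$. Then $\tau>1$, so $g\tau^2\le\lambda$, and \eqref{eq:add} gives $\cJ_W\le C\lambda/\tau$. Summation by parts, \eqref{eq:cs} and Cauchy--Schwarz yield
\[
\frac12\le1-\frac{\cT_W}H=\sum_t\gamma^{t+1}(\mu_t-\mu_{t+1})
\le\sqrt{\beta(0)\,\cT_W\cJ_W/\lambda}\le C\sqrt{\cT_W/\tau},
\]
which proves the claim. Dividing \eqref{eq:add} by $\cT_W$ gives $\bar g\le(1+C\eta)g$.

For the first cycle, Proposition~\ref{prop:finite} provides a design with $F_{X_0}+gH\le(1+\eta)J^*$. It also gives $g\tau\le gH\le J^*/\gamma_0$. Hence \eqref{eq:K} holds with $K=2J^*/\gamma_0$, and some tabular $d_0$ has $F_{X_0}(d_0)+gH\le(1+C\eta)J^*$. As $\bar g\ge g$,
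\[
\bar J\le F_{X_0}(d_0)+gH+(\bar g-g)H\le(1+C\eta)J^* .
\]
Taking $\eta=\varepsilon/C$ proves claim 1). Every parameter was chosen through an explicit inequality, so $G_1$ and $G_2$ are computable.

For claim 2), there are $O(G_1^4T^3)$ layouts. In each, $\omega$ has dimension at most $nG_1T$. For $t\ge t_2$ we have $\bar S_{t+1}=\bar q\bar S_t$, so the tails of the series for $\Omega$, $\cJ$ and $\cT$ are geometric or are expressed through $\Theta$. The matrix $\Theta$ solves a linear system with $n^2$ unknowns. Thus $\Omega$ and the features are found in polynomially many operations.

Complete the feature directions to an orthonormal basis. Given the quantized features, the coordinates of $\omega$ in this basis are independent. Each is a standard normal variable, possibly conditioned on an interval, so its first two moments are explicit. For a given table, the quantities
\[
\E[S_t\mid\bi],\qquad\E[S_t\omega\mid\bi],\qquad\E[S_t\omega\omega^\top\mid\bi],\qquad\E[S_tp_t]
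\]
are therefore explicit sums, with a number of terms bounded in terms of $G_1$ and $G_2$. After age $t_1$ they change only through the known factors $\bar S_t$ and $p^{\rm r}_t$. They determine the offsets, $\cJ$ and $\cT$ exactly. The number of tables per layout is also bounded in terms of $G_1$ and $G_2$, so enumeration solves \eqref{eq:alg} within the stated count. \epf

\begin{remark}
The benchmark in Theorem~\ref{thm:main} includes asymmetric and history-dependent schedulers and nonlinear controllers. The lower bound therefore also applies to the Bellman and greedy schedulers of \cite{wang}, operated within the power cap. For fixed $\kappa$, the operation count stays bounded as $\gamma\to1$, because $T\le\sqrt{1+\kappa}\,\ln(e+\kappa)$.
\end{remark}

\begin{remark}
Our proof makes $C_\varepsilon$ an iterated exponential in $1/\varepsilon$, so the scheme is not polynomial in $1/\varepsilon$. The theorem does not provide an exact minimizer, and it does not decide whether nonzero offsets in \eqref{eq:u} are ever needed.
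\end{remark}

\section{Example}\label{sec:ex}
We compare the results analytically on the plant of \cite[Section~V]{wang}, where $A=\operatorname{diag}\{1.3,-1.1\}$, $W\succ0$ and $\gamma=0.9$. The hypothesis of \cite{wang} reads $\bar q<1/1.69\approx0.592$. Theorem~\ref{thm:main} applies whenever $\bar q<1/1.521\approx0.657$. By Proposition~\ref{prop:finite}, every admissible pair has infinite cost otherwise.

The upper bound in \cite[Theorem~2]{wang} is based on a constant dropout probability $\tilde q$. By the eigenvector argument in Proposition~\ref{prop:finite}, the cost of that rule is finite only if $\tilde q<1/1.521$. Such a rule needs a mean power bounded away from zero, so the bound grows at least linearly in $\lambda$.

In contrast, consider the pair that uses $u_k=-L\bar x_k$, stays silent until a time $k_0$, and uses full power afterwards. Its regulation cost is finite and independent of $\lambda$, and its power cost is $\lambda\gamma^{k_0}H$. Since $k_0$ is arbitrary, the optimal cost is $o(\lambda)$ as $\lambda\to\infty$. The ratio of the earlier bound to the optimum thus tends to infinity, whereas the ratio for Theorem~\ref{thm:main} is at most $1+\varepsilon$ for every $\lambda$. The same argument applies to every plant with $W\succ0$ and $1<\gamma\rho(A)^2<1/\bar q$.

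\section{Conclusion}\label{sec:con}
We have studied the discounted co-design of control and transmission power under a bounded i.i.d.\ DoS attack that both sides measure. The unrestricted problem reduces to the design of cycles between deliveries. Under the finite-cost and nondegeneracy conditions, a cycle can be designed to relative accuracy $\varepsilon$ by choosing a few time parameters and a table whose size is independent of the plant. For a fixed channel and accuracy, this yields a near-optimal co-design and matching cost bounds in polynomially many operations in the plant dimensions, the horizon and the logarithm of the normalized price. Open questions include polynomial dependence on $1/\varepsilon$, the time-varying finite-horizon problem, and attacks that react to the transmissions.

\begin{thebibliography}{99}
\bibitem{li} Y. Li, D. E. Quevedo, S. Dey, and L. Shi, ``SINR-based DoS attack on remote state estimation: A game-theoretic approach,'' \emph{IEEE Trans. Control Netw. Syst.}, 2017.
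\bibitem{gatsis} K. Gatsis, A. Ribeiro, and G. J. Pappas, ``Optimal power management in wireless control systems,'' \emph{IEEE Trans. Autom. Control}, 2014.
\bibitem{wang} S. Wang, Y. Gao, and S. Hirche, ``Optimal transmission power scheduling for networked control system under DoS attack,'' arXiv:2406.00540, 2024.
\bibitem{lipsa} G. M. Lipsa and N. C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control}, 2011.
\bibitem{ren} X. Ren, J. Wu, K. H. Johansson, G. Shi, and L. Shi, ``Infinite horizon optimal transmission power control for remote state estimation over fading channels,'' \emph{IEEE Trans. Autom. Control}, 2018.
\bibitem{chak} J. Chakravorty and A. Mahajan, ``Remote estimation over a packet-drop channel with Markovian state,'' \emph{IEEE Trans. Autom. Control}, 2020.
\bibitem{dutta} M. Dutta, R. Singh, and S. Bhatnagar, ``Jointly optimal policies for remote estimation of autoregressive Markov processes over time-correlated fading channel,'' arXiv:2512.21630, 2025.
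\bibitem{nayyar} A. Nayyar, T. Ba\c{s}ar, D. Teneketzis, and V. V. Veeravalli, ``Optimal strategies for communication and remote estimation with an energy harvesting sensor,'' \emph{IEEE Trans. Autom. Control}, 2013.
\bibitem{sol1} T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, ``Feedback control over noisy channels: Characterization of a general equilibrium,'' \emph{IEEE Trans. Autom. Control}, 2022.
\bibitem{sol2} T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, ``Value of information in feedback control: Global optimality,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{cogill} R. Cogill, S. Lall, and J. P. Hespanha, ``A constant factor approximation algorithm for event-based sampling,'' in \emph{Proc. American Control Conf.}, 2007.
\bibitem{saldi} N. Saldi, S. Y\"uksel, and T. Linder, ``Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control,'' \emph{IEEE Trans. Autom. Control}, 2017.
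\bibitem{grill} J.-B. Grill, O. Darwiche Domingues, P. M\'enard, R. Munos, and M. Valko, ``Planning in entropy-regularized Markov decision processes and games,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{beck} C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' arXiv:2303.03390, 2023.
\bibitem{meunier} M. Meunier, C. Reisinger, and Y. Zhang, ``Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo,'' arXiv:2503.21224, 2025.
\bibitem{chen} Y. Chen and D. A. Goldberg, ``Beating the curse of dimensionality in options pricing and optimal stopping,'' arXiv:1807.02227, 2018.
\bibitem{molin} A. Molin and S. Hirche, ``An iterative algorithm for optimal event-triggered estimation,'' arXiv:1203.4980, 2012.
\bibitem{bhalgat} A. Bhalgat, A. Goel, and S. Khanna, ``Improved approximation results for stochastic knapsack problems,'' in \emph{Proc. SODA}, 2011.
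\bibitem{fu} H. Fu, J. Li, and P. Xu, ``A PTAS for a class of stochastic dynamic programs,'' in \emph{Proc. ICALP}, 2018.
\bibitem{liu} W. Liu, D. E. Quevedo, Y. Li, K. H. Johansson, and B. Vucetic, ``Remote state estimation with smart sensors over Markov fading channels,'' arXiv:2005.07871, 2020.
\bibitem{hardy} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}
\end{document}
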